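\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{The Best Pointing Accuracy of a Magnetically Actuated Spacecraft: Cube-Root and Fifth-Root Laws for Strong Coils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rigid, non-flat spacecraft has to follow a smooth target attitude under disturbance torques, using only magnetorquers whose dipole is bounded by $M$. We determine how the smallest pointing error achievable by any control behaves as $M\to\infty$. On a finite time window, the inertia-weighted error multiplied by $M^{1/3}$ has a limit, which we compute. In steady state, for periodic or Diophantine quasi-periodic data and a field whose direction keeps changing, there are three possibilities: the best error is zero, of exact order $M^{-1/3}$, or of exact order $M^{-1/5}$. A scalar linear differential equation decides which one occurs. For inertial pointing, and for moving targets satisfying an explicit condition, both orders are attained from every initial state by a switched state feedback. The feedback uses exact measurements and the field model, but only bounds on the inertia matrix and on the disturbance.
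\end{abstract}

\end{frontmatter}

\section{Introduction}

Magnetorquers are light and cheap and have no moving parts, so they are a natural choice for small satellites. Their torque is always orthogonal to the geomagnetic field. Gravity gradient, drag and solar pressure obey no such restriction, and their component along the field cannot be cancelled. A designer who wants to do without reaction wheels therefore needs to know how accurately magnetorquers alone can point a spacecraft, and how much is gained by making them stronger.

Stabilization in the absence of disturbances has been studied extensively; see the survey \cite{silani}. Lovera and Astolfi \cite{la04,la05} obtained almost global results for inertial pointing by averaging. Celani \cite{celani}, whose paper is our starting point, made the local result robust to large inertia uncertainty in an almost periodic field, and asked for an extension to Earth pointing. These theorems require small gains, which a persistent disturbance can overpower. Earth pointing and disturbance attenuation have been treated with periodic and linear methods \cite{wb,psiaki,ldb}, and with a hybrid scheme that unites a global controller and a local $H_\infty$ regulator \cite{uniting}. Nonlinear controllability is proved in \cite{bhat,yzk}, and oscillating controls are used for stabilization in \cite{mwz}. Recent simulation studies \cite{smc,planner} report poor three-axis accuracy with magnetorquers alone and trace it to the missing torque direction. As far as we know, no lower bound on the error valid for all controls of the nonlinear model has been matched by a construction.

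Here we obtain such matching bounds as the dipole limit $M$ tends to infinity. The spacecraft is rigid and not flat, the field and the target motion are smooth, and the disturbance is a bounded continuous function of time and attitude, Lipschitz in the attitude. The results are expressed through a scalar equation $\dot\eta=\kappa(t)\eta+f(t)$, where $f$ is the unbalanced torque along the field at the target attitude.
\begin{enumerate}
\item On a finite window, $M$ times the cube of the best inertia-weighted error converges to an explicit constant (Theorem \ref{window}).
\item Suppose that the data are periodic or Diophantine quasi-periodic, and that the field direction keeps changing. For large $M$ the best steady-state error is zero if $f\equiv0$. Otherwise it has order $M^{-1/3}$ if the scalar equation has a bounded solution, and order $M^{-1/5}$ if it has none (Theorem \ref{steady}).
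\item If the field direction keeps changing and the integrals of $\kappa$ are bounded above, a state feedback attains these orders from every initial state, with unknown inertia matrix (Theorem \ref{feedback}). Its $M^{-1/5}$ bound holds for every measurable disturbance within a known bound. The condition on $\kappa$ always holds for inertial pointing. It also holds for Earth pointing along principal axes on a circular orbit in an untilted dipole field, whether or not the attitude is gravity-gradient stable.
\end{enumerate}

The reason is that the spacecraft can act as its own reaction wheel. A small, fast coning motion about the field line needs only torques orthogonal to the field, yet it carries angular momentum along the field. A slight tilt of the cone unloads that momentum. The lower bounds show that no other motion does better in order of magnitude.

Several ingredients are known. The kinematic effect of coning is classical \cite{gr}, and oscillatory inputs are a standard tool for underactuated bodies \cite{bll}. Our loop is a transverse function in the sense of Morin and Samson \cite{ms03,ms05}, to whom the idea of using its phase as an extra input for practical stabilization is due. It may also be read as a virtual holonomic constraint \cite{mc}. The non-flatness condition already appears in a Lie bracket computed in \cite{yzk}, and power laws for the cost of approximating infeasible paths are known for driftless systems \cite{jean}. Our contribution is the lower bounds, the tilt that keeps the stored momentum bounded at the optimal level, and the resulting exponents and constant.

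Section \ref{modeling} sets up the model. The controls are constructed in Section \ref{design} and shown to be optimal in Section \ref{limits}. Section \ref{examples} gives examples, including the satellite of \cite{celani}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean and induced norms, and $v^\times$ for the matrix of $v\times\cdot$. Subscripts $t$ and $\phi$ denote partial derivatives. Units are fixed once and for all. Positive constants $c$, $C$, and those implied by $O(\cdot)$, may depend on the data. They never depend on time, on the motion, on $M$, or on the small parameters $a$ and $\delta$. We write $F\asymp G$ if $cG\le F\le CG$.

A function of $t\ge0$ is \emph{regular} if it is smooth and bounded, with bounded derivatives of every order. It is \emph{quasi-periodic} if it equals $F(\mathbf n t)$, where $F$ is smooth on a torus and the frequency vector $\mathbf n$ is Diophantine: $|j\cdot\mathbf n|\ge c|j|^{-C}$ for all integer vectors $j\neq0$. Smooth periodic functions are included. Termwise integration of the Fourier series shows that such a function, minus its mean $\langle\cdot\rangle$, has a quasi-periodic primitive.

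\section{Modeling}\label{modeling}

The body frame $\mathcal F_b$ is to be aligned with a target frame $\mathcal F_r$. The latter is inertial for inertial pointing and is the orbital frame for Earth pointing. Its angular velocity $\omega_r(t)$, the geomagnetic field $B(t)$ and the disturbance torque $d$ are resolved in $\mathcal F_r$. Let $q=(q_v,q_4)$ be the unit quaternion of $\mathcal F_b$ relative to $\mathcal F_r$. The matrix
\[
R=(q_4^2-|q_v|^2)I+2q_vq_v^T+2q_4q_v^\times
\]
maps body coordinates to target coordinates, and the pointing error is the angle $\theta=2\arcsin|q_v|$. If $\omega$ is the absolute angular velocity and $m$ the coil dipole, both in $\mathcal F_b$, then
\begin{equation}\label{model}
\dot R=R(\omega-R^T\omega_r)^\times,\qquad
J\dot\omega=-\omega\times J\omega+m\times R^TB+R^Td .
\end{equation}
An \emph{admissible motion} is a solution of (\ref{model}), with any initial state, for a measurable control with $|m|\le M$.

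\begin{assumption}\label{A1}
The inertia matrix $J$ is symmetric, $|J|\le J_{max}$, and $\Sigma:=\frac12\tr(J)I-J\ge\Sigma_{min}I>0$.
\end{assumption}

The matrix $\Sigma$ is the second moment of the mass distribution, so it is positive definite unless the body lies in a plane. Note that $J=\tr(\Sigma)I-\Sigma\ge2\Sigma_{min}I$.

\begin{assumption}\label{A2}
$B$ and $\omega_r$ are regular, and $|B|\ge B_{min}>0$.
\end{assumption}

Let $b=B/|B|$, and let $\beta=\dot b+\omega_r\times b$ be its rate of change in inertial space.

\begin{assumption}\label{A3}
There are $T_0,c_0>0$ such that $\int_t^{t+T_0}|\beta|^2\ge c_0$ for all $t\ge0$.
\end{assumption}

The inertial field direction $b^i$ has a bounded second derivative. Hence Assumption \ref{A3} says that the field line turns through an angle bounded away from zero in every window of some fixed length. Equivalently, for some $T_1,c_1>0$,
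\begin{equation}\label{PE}
\int_t^{t+T_1}|b^i\times v|^2\ge c_1|v|^2\qquad\text{for all }t\ge0,\ v\in\mathbb R^3 .
\end{equation}
For an almost periodic field this is the condition $\Gamma^i_{av}>0$ of \cite{celani}.

\begin{assumption}\label{A4}
The disturbance $d=d(t,R)$ is continuous, bounded, and Lipschitz in $R$ uniformly in $t$.
\end{assumption}

Assumptions \ref{A1} and \ref{A2} hold throughout. The other two are invoked where needed.

The control torque $\tau=Rm\times B$ ranges over the disc $\tau\perp b$, $|\tau|\le M|B|$; a point of the disc is produced by $m=R^T(B\times\tau)/|B|^2$. Put
\[
h=RJ\omega-J\omega_r,\qquad p=b\cdot h,\qquad g=d-J\dot\omega_r-\omega_r\times J\omega_r .
\]
Then (\ref{model}) gives
\begin{equation}\label{mom}
\dot h=-\omega_r\times h+\tau+g,\qquad \dot p=\beta\cdot h+b\cdot g .
\end{equation}
Since $\Sigma$ and $J$ commute, the matrix $Q=\Sigma J/\det J$ is symmetric and positive definite. Define
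\begin{equation}\label{defs}
\gamma=b\cdot Qb,\qquad \kappa=\frac{\beta\cdot Qb}{\gamma},\qquad k=\beta-\kappa b,\qquad w=Qk .
\end{equation}
By construction $w\perp b$. Also $|w|\ge c|\beta|$, because $\beta\perp b$. Under Assumption \ref{A4}, the scalar equation of the introduction is
\begin{equation}\label{eta}
\dot\eta=\kappa(t)\eta+f(t),\qquad f(t)=b(t)\cdot g(t,I).
\end{equation}

The next lemma expresses $h$ in convenient attitude coordinates.

\begin{lemma}\label{normal}
Near $R=I$ take $q_4>0$, and set $x=2q_v$ and $\xi=Jx+\frac12x\times Jx$. Then $\xi$ is a local coordinate, and $h=N(\xi)\dot\xi+\rho(t,\xi)$. Here $N$ and $\rho$ are smooth with bounded derivatives, $\rho(t,0)=0$, and
\begin{equation}\label{N}
N(\xi)v=v+Q(\xi\times v)+N_2(\xi)v+O(|\xi|^3|v|),
\end{equation}
where the entries of $N_2$ are quadratic forms.
\end{lemma}

\begin{proof}
Let $\omega_e=\omega-R^T\omega_r$ and $\rho=(RJR^T-J)\omega_r$, so that $h=RJ\omega_e+\rho$. We have $R=I+x^\times+O(|x|^2)$ and $\dot x=(q_4I+\frac12x^\times)\omega_e$. Up to terms $O(|x|^2|\dot x|)$,
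\[
RJ\omega_e=J\dot x+x\times J\dot x-\tfrac12J(x\times\dot x)=\dot\xi+\Sigma(x\times\dot x),
\]
by the identity $Jx\times v+x\times Jv=(\tr(J)I-J)(x\times v)$. Since $J^{-1}\xi\times J^{-1}v=J(\xi\times v)/\det J$, Taylor's formula gives (\ref{N}).
\end{proof}

\section{Control design}\label{design}

\subsection{Coning motions}

Complete $b$ to a right-handed orthonormal frame $(u_1,u_2,b)$ by solving $\dot u_j=-(\dot b\cdot u_j)b$. This frame is regular. Put $u=u_1\cos\phi+u_2\sin\phi$. Let $\sigma(t)\ge0$ be regular, with $\sigma|w|\le\gamma/4$. For a small radius $a>0$ define
\begin{equation}\label{loop}
X(t,\phi)=au+a^2\sigma\,(w\cdot u)\,b,\qquad Y=N(X)X_\phi,\qquad \alpha=b\cdot Y .
\end{equation}
The curve $\phi\mapsto X$ is a loop of attitudes around the target, and $\sigma$ sets its tilt.

\begin{lemma}\label{looplemma}
For small $a$,
\begin{equation}\label{alpha}
Y=au_\phi+O(a^2),\qquad \alpha=a^2(\gamma+\sigma\,w\cdot u_\phi)+O(a^3),
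\end{equation}
and these expansions may be differentiated in $t$ and $\phi$. In particular $\alpha\ge a^2\gamma/2$. Moreover, there are a function $G(t,\phi)=O(a)$, periodic in $\phi$, and a function
\begin{equation}\label{mu}
\mu(t)=a\sigma|w|^2/\gamma+O(a^2)
\end{equation}
with the following property. For every solution of (\ref{mom}) and every $C^1$ function $\phi(t)$, the variable $P=p-G(t,\phi)$ satisfies
\begin{equation}\label{Pdot}
\dot P=(\kappa-\mu)P+b\cdot g+O\big(a+|h-Y\dot\phi|\big).
\end{equation}
\end{lemma}

\begin{proof}
From $u_\phi=b\times u$ and $w\perp b$ we get $X\times X_\phi=a^2(b-a\sigma w)$ exactly. By (\ref{N}),
\[
Y=X_\phi+a^2Q(b-a\sigma w)+N_2(X)X_\phi+O(a^4).
\]
This gives (\ref{alpha}). Differentiation is allowed because $Y$ is a smooth function of $a$, $\phi$ and regular functions of $t$.

Since $X(t,\phi+\pi)=-X(t,\phi)$, the first and third terms have zero mean in $\phi$. The mean of $Y$ is therefore $\bar Y=a^2Q(b-a\sigma w)+O(a^4)$. Using $Qk=w\perp b$, we find
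\[
k\cdot\bar Y=-a^3\sigma|w|^2+O(a^4),\qquad b\cdot\bar Y=a^2\gamma+O(a^3).
\]
Set $\mu=-(k\cdot\bar Y)/(b\cdot\bar Y)$. Then (\ref{mu}) holds, $\dot\mu=O(1)$, and $(k+\mu b)\cdot Y$ has zero mean in $\phi$. Hence $G=\int_0^\phi(k+\mu b)\cdot Y\,d\phi'$ is periodic, and $G,G_t=O(a)$. Writing $\beta=(\kappa-\mu)b+(k+\mu b)$ in (\ref{mom}) gives
\[
\dot P=(\kappa-\mu)(P+G)+(k+\mu b)\cdot(h-Y\dot\phi)+b\cdot g-G_t ,
\]
which proves (\ref{Pdot}).
\end{proof}

Thus the tilt damps the stored momentum $p$ at a rate of order $a$. We next compute the torque needed to stay on an untilted loop.

\begin{lemma}\label{exact}
Let Assumption \ref{A4} hold, let $\sigma=0$, and let $a$ be small. For any values of $(\phi,p)$ prescribed at one time, there is a solution of (\ref{model}) on $[0,\infty)$, with unrestricted dipole, such that $\xi(t)=X(t,\phi(t))$. It depends continuously on those values, and
\begin{equation}\label{Pexact}
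\dot P=(\kappa+O(a^2))P+f+O(a).
\end{equation}
For any fixed $H$, at all times when $|p|\le H$,
\begin{equation}\label{tauexact}
|\tau|=a^{-3}\big(p^2/\gamma^2+O(a)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_0=N(X)X_t+\rho(t,X)$, which is $O(a)$ together with its derivatives. On the loop $h=Y\dot\phi+Y_0$. Consider the system
\[
\alpha\dot\phi=p-b\cdot Y_0,\qquad \dot p=\beta\cdot(Y\dot\phi+Y_0)+b\cdot g ,
\]
with $g$ evaluated on the loop. It is periodic in $\phi$ and affine in $p$ with bounded coefficients, so its solutions exist on $[0,\infty)$. Define $\tau=\dot h+\omega_r\times h-g$. The two equations say that $p=b\cdot h$ and $b\cdot\tau=0$, so the coils can produce this torque. Equation (\ref{Pexact}) follows from (\ref{Pdot}).

If $|p|\le H$, then $\dot\phi=a^{-2}(p/\gamma+O(a))$ and $\dot p=O(a^{-1})$. For $\sigma=0$ we have $\alpha_\phi=O(a^3)$. Differentiating the first equation therefore gives $\alpha\ddot\phi=O(a^{-1})$, that is, $\ddot\phi=O(a^{-3})$. Hence $\tau=Y_\phi\dot\phi^2+O(a^{-2})=-au\,\dot\phi^2+O(a^{-2})$.
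\end{proof}

\subsection{State feedback}

The feedback applies to targets for which, with some constant $K_0$,
\begin{equation}\label{neutral}
\int_s^t\kappa\le K_0\qquad\text{for all }0\le s\le t .
\end{equation}
For inertial pointing $\beta=\dot b$, so $\kappa=\dot\gamma/(2\gamma)$. Then (\ref{neutral}) holds with a single $K_0$ for all $J$ allowed by Assumption \ref{A1}.

\begin{theorem}\label{feedback}
Let Assumptions \ref{A2} and \ref{A3} hold, and fix $J_{max}$, $\Sigma_{min}$, $K_0$ and $D$. For every sufficiently large $M$ there is a switched dynamic feedback with $|m|\le M$ which uses $R$, $\omega$, the field model and the target motion, but neither $J$ nor $d$. For every $J$ satisfying Assumption \ref{A1} and (\ref{neutral}), and every initial state, it has the following properties.
\begin{enumerate}
\item[(a)] For every measurable disturbance with $|d|\le D$, the rate $\omega$ is bounded, and $\theta(t)\le CM^{-1/5}$ from some finite time on.
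\item[(b)] Suppose also that Assumption \ref{A4} holds and that (\ref{eta}) has a solution with $|\eta|\le H$ on $[0,\infty)$. With another tuning, which depends on $H$ and on the Lipschitz constant of $d$, the bound improves to $\theta(t)\le CM^{-1/3}$.
\end{enumerate}
The constant $C$ and the threshold on $M$ depend only on the bounds in the hypotheses.
\end{theorem}

\begin{proof}
Put $\bar\tau=B_{min}M$. The controller first detumbles the spacecraft and then applies four short test pulses, as described in Lemmas \ref{detumble} and \ref{calibrate} of the Appendix. At a finite time $t_0$ this yields a symmetric matrix $\hat J$ and the estimates
\begin{equation}\label{start}
|\omega(t_0)|\le C,\qquad |\hat J-J|\le C/M .
\end{equation}
The last stage has parameters $K,\Pi\ge1$ and $a$, to be chosen subject to
\begin{equation}\label{tuning}
\bar\tau=K\Pi^2/a^3 .
\end{equation}
We put $\Lambda=\Pi/a^2$. All constants in the estimates below are independent of $K$ and $\Pi$.

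\emph{Step 1: initialization.} From now on $\xi,h,p,Q,\kappa,X,\dots$ are computed with $\hat J$ in place of $J$. The coefficients of (\ref{eta}) for the true inertia and target are denoted by $\kappa_*$ and $f_*$.

On $[t_0,t_0+1]$ we replace the target frame by an auxiliary one that starts next to the body. Let $y$ be the field direction in the body frame at $t_0$, and let $R(\xi)$ be the rotation with coordinate $\xi$. On the sphere $|\xi|=a$, the function $\xi\cdot R(\xi)y$ has opposite signs at $\pm ay$, so it has a zero $\xi_0$. Choose the attitude and angular velocity of the auxiliary frame at $t_0$ so that
\[
R(t_0)=R(\xi_0),\qquad \omega_r(t_0)=\hat J^{-1}R(\xi_0)\hat J\omega(t_0).
\]
Then $h(t_0)=0$ and $\xi(t_0)\perp b(t_0)$.

To realize these values, let the attitude of the auxiliary frame relative to the true target be $\exp(\chi(s)v_1^\times)\exp(s\chi(s)v_2^\times)$, where $s=t-t_0$. Here $\chi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ for $s\ge1$. The required vectors $v_1,v_2$ are bounded, by (\ref{start}). Assumption \ref{A2} thus holds in the new frame with uniform bounds.

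Let $\sigma=0$ on $[t_0,t_0+1]$, and let it rise along a fixed smooth profile to a constant $\sigma_0>0$ for $t\ge t_0+2$. We take $\sigma_0$ so small that $\sigma|w|\le\gamma/4$ for every possible $\hat J$. Finally, choose $\phi(t_0)$ so that $X(t_0,\phi(t_0))=\xi_0$.

\emph{Step 2: the control law.} For $t\ge t_0$ apply
\begin{equation}\label{law}
\begin{aligned}
z&=\xi-X(t,\phi), &\qquad \dot\phi&=\nu:=b\cdot(h+\Lambda z)/\alpha,\\
e&=h+\Lambda z-Y\nu, & \tau&=-\bar\tau\,e/\max(|e|,a).
\end{aligned}
\end{equation}
The choice of $\nu$ makes $e\perp b$, so $\tau$ is an admissible torque. At $t_0$ we have $z=e=0$ and $p=0$. Consider the maximal interval $[t_0,t_1)$ on which
\begin{equation}\label{boot}
\Lambda|z|<1,\qquad |e|<a,\qquad |p|<\Pi .
\end{equation}
We shall improve each of these bounds by a factor of two, which forces $t_1=\infty$. On this interval, (\ref{alpha}) and (\ref{law}) give
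\begin{equation}\label{sizes}
|\xi|\le2a,\qquad |\nu|\le C\Lambda,\qquad |h|+|\omega|\le Ca\Lambda=C\Pi/a .
\end{equation}

Because $h$ is computed with $\hat J$, equations (\ref{mom}) hold with an additional term in $g$, namely
\[
\Delta=\dot\zeta+\omega_r\times\zeta,\qquad \zeta=R(\hat J-J)\omega .
\]
By (\ref{model}) and (\ref{start}), $|\Delta|\le CM^{-1}(M+|\omega|^2)$. By (\ref{tuning}) and (\ref{sizes}), $|\omega|^2\le CM$. Hence $g=O(1)$ with this term included.

\emph{Step 3: bounds on $z$ and $e$.} Lemma \ref{normal} and (\ref{law}) give
\[
N(\xi)\dot z=-\Lambda z+e+\big(N(X)-N(\xi)\big)X_\phi\nu-N(\xi)X_t-\rho(t,\xi).
\]
Every term after the first is $O(a)$, and $N(\xi)^{-1}=I+O(a)$. So $\dot z=-\Lambda z+O(a)$. Since $z(t_0)=0$,
\begin{equation}\label{zbound}
\Lambda|z|+|\dot z|\le Ca .
\end{equation}
For small $a$ this improves the first bound in (\ref{boot}).

Differentiate $\alpha\nu=p+\Lambda\,b\cdot z$. We have $\dot p=O(a\Lambda)$ and $\alpha_t,\alpha_\phi=O(a^2)$, so $|\dot\nu|\le C(\Lambda/a+\Lambda^2)\le C\Lambda^2$. Therefore
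\[
\dot e=\dot h+\Lambda\dot z-(Y_t+Y_\phi\nu)\nu-Y\dot\nu=-\frac{\bar\tau}{a}\,e+O(a\Lambda^2).
\]
As $a\Lambda^2=\bar\tau/K$ and $e(t_0)=0$, we obtain $|e|\le Ca/K$. Fix $K$ so that $|e|\le a/2$.

\emph{Step 4: bound on $p$.} Now $h-Y\dot\phi=e-\Lambda z=O(a)$, and (\ref{Pdot}) becomes
\begin{equation}\label{Pcl}
\dot P=(\kappa-\mu)P+b\cdot g+O(a).
\end{equation}
For $t\ge t_0+2$ we have $\kappa=\kappa_*+O(a^3)$ and $\mu\ge ca|\beta|^2-Ca^2$. Before that time $\kappa$ and $\mu$ are bounded. For small $a$, Assumption \ref{A3} and (\ref{neutral}) therefore give
\begin{equation}\label{decay}
\exp\int_s^t(\kappa-\mu)\le C\exp\big(-ca(t-s)\big),\qquad t_0\le s\le t .
\end{equation}

In case (a), (\ref{Pcl}) and (\ref{decay}) give $|p|\le C_1/a$ for some $C_1\ge1$. Choose $\Pi=2C_1/a$. Then $t_1=\infty$, and (\ref{tuning}) determines $a\asymp M^{-1/5}$.

In case (b), (\ref{Pcl}) gives $P=O(1)$ up to time $t_0+1$. Afterwards
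\[
b\cdot g=f_*+O(a)+b\cdot\Delta,\qquad b\cdot\Delta=\frac{d}{dt}(b\cdot\zeta)-\beta\cdot\zeta,
\]
and $|\zeta|\le C\Pi/(aM)\le Ca^2$. Since $\eta$ is bounded and $\kappa-\mu-\kappa_*=O(a)$, the variable $U=P-b\cdot\zeta-\eta$ satisfies $\dot U=(\kappa-\mu)U+O(a)$. By (\ref{decay}), $U=O(1)$. Thus $|p|\le C_2$ for some $C_2\ge1$. Choose $\Pi=2C_2$. Then $t_1=\infty$, and (\ref{tuning}) determines $a\asymp M^{-1/3}$.

In both cases (\ref{sizes}) shows that $\omega$ is bounded and that $\theta\le Ca$ for all $t\ge t_0+1$.
\end{proof}

\begin{remark}
The target is acquired at most two time units after detumbling ends. The unit is arbitrary, although the constants depend on it. With strong coils, acquisition can therefore take any prescribed fraction of an orbit. The turning of the field is needed only to detumble and to unload momentum.
\end{remark}

\section{Accuracy limits}\label{limits}

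We now show that every motion which stays near the target obeys (\ref{eta}) approximately, and stores the momentum $p$ by coning. Given $\delta>0$ and $M\ge1$, put
\[
S=\delta^{3/2}M^{1/2}.
\]
Call a function of time \emph{negligible} if it equals $\dot F_1+F_2$ with $F_1=O(\delta)$ and $F_2=O(\delta(1+S))$.

\begin{lemma}\label{necessary}
Let Assumption \ref{A4} hold, fix $T>0$, and let $\delta$ be small. Suppose that an admissible motion has $|\xi|\le\delta$ on a closed interval of length at least $T$, possibly unbounded. On that interval
\[
|h|+|\dot\xi|\le CS/\delta,\qquad |p|\le C(1+S),
\]
and the following two functions are negligible:
\begin{equation}\label{negl}
\dot p-\kappa p-f,\qquad\qquad p-\gamma\,b\cdot(\xi\times\dot\xi).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is a Landau-type inequality. Let $V$ be the maximum of $|h|$ on a subinterval of length $T$. There $|\dot h|\le C(M+V)$ and $|\dot\xi-h|\le C\delta(1+V)$. Integrate $\dot\xi$ over an interval of length $s\le T/2$ that lies in the subinterval and has the maximum point as an endpoint. This gives
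\[
sV\le2\delta+Cs^2(M+V)+Cs\delta(1+V).
\]
Taking $s=\sqrt{\delta/M}$ yields $V\le C\sqrt{\delta M}=CS/\delta$, and the same bound follows for $\dot\xi$. By Lemma \ref{normal},
\begin{equation}\label{hexp}
h=\dot\xi+Q(\xi\times\dot\xi)+O(\delta(1+S))=\dot\xi+O(\delta+S).
\end{equation}

In particular $p=\frac{d}{dt}(b\cdot\xi)+O(\delta+S)$, so the mean of $p$ over the subinterval is $O(\delta+S)$. By (\ref{mom}) and (\ref{hexp}), $\frac d{dt}(p-\beta\cdot\xi)=O(1+S)$. These two facts give $p=O(1+S)$, and hence
\begin{equation}\label{slow}
b\cdot\dot\xi=O(1+S).
\end{equation}

Let $r(t)\perp b(t)$ be regular and put $r'=r\times b$, so that $r=b\times r'$. Then
\begin{align*}
r\cdot(\xi\times\dot\xi)&=(b\cdot\xi)(r'\cdot\dot\xi)-(r'\cdot\xi)(b\cdot\dot\xi)\\
&=\frac d{dt}\big[(b\cdot\xi)(r'\cdot\xi)\big]-2(r'\cdot\xi)(b\cdot\dot\xi)+O(\delta^2).
\end{align*}
By (\ref{slow}), this function is negligible. So is $v\cdot\dot\xi$ for every regular $v(t)$. Finally, (\ref{mom}) and (\ref{hexp}) show that, up to $O(\delta(1+S))$, the functions (\ref{negl}) equal
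\[
k\cdot\dot\xi+w\cdot(\xi\times\dot\xi)\qquad\text{and}\qquad b\cdot\dot\xi+(Qb-\gamma b)\cdot(\xi\times\dot\xi).
\]
Both $w$ and $Qb-\gamma b$ are orthogonal to $b$, which completes the proof.
\end{proof}

Subtracting from $p$ the term $F_1$ that belongs to the first function in (\ref{negl}), we obtain a function $\tilde p=p+O(\delta)$ with
\begin{equation}\label{ptilde}
\dot{\tilde p}=\kappa\tilde p+f+O(\delta(1+S)).
\end{equation}

\subsection{Finite windows}

Let $E_T(M)$ be the infimum of $\max_{[0,T]}2|Jq_v|$ over all admissible motions. This inertia-weighted error is comparable to $\theta$, since $2|q_v|=2\sin(\theta/2)$.

\begin{theorem}\label{window}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, for every $T>0$,
\[
\lim_{M\to\infty}M\,E_T(M)^3=\Theta_T:=\min_\eta\ \max_{0\le t\le T}\ \frac{\eta(t)^2}{\gamma(t)^2\,|B(t)|},
\]
where $\eta$ ranges over the solutions of (\ref{eta}).
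\end{theorem}

\begin{proof}
The minimum exists because the maximum is a continuous and coercive function of $\eta(0)$. Note also that $|\xi|=2|Jq_v|\,(1+O(|q_v|^2))$.

Let $\eta$ be a minimizer, let $\Theta>\Theta_T$, and put $a=(\Theta/M)^{1/3}$. Take the motion of Lemma \ref{exact} with $p(0)=\eta(0)$. By (\ref{Pexact}), $p=\eta+O(a)$ on $[0,T]$. By (\ref{tauexact}), $|\tau|/|B|\le a^{-3}(\Theta_T+O(a))\le M$ for large $M$. The motion is thus admissible on $[0,T]$, and $|\xi|=a$. This proves $\limsup ME_T^3\le\Theta_T$.

Conversely, let $\Theta>\liminf ME_T^3$. Along a sequence $M\to\infty$ there are admissible motions with $|\xi|\le\delta=(\Theta/M)^{1/3}$ on $[0,T]$. Here $S=\sqrt\Theta$ is fixed, so $p$ is uniformly bounded. By (\ref{ptilde}), along a subsequence $p$ converges uniformly to a solution $\eta$ of (\ref{eta}).

Fix a smooth function $\lambda\ge0$ with compact support in $(0,T)$ and $\int\lambda=1$. Testing the second function in (\ref{negl}) against $\lambda/\gamma$ gives
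\[
\int\lambda\,b\cdot(\xi\times\dot\xi)\longrightarrow\int\lambda\,\eta/\gamma .
\]
Since $h-\dot\xi=O(1)$ and $h,\dot\xi=O(1/\delta)$, integration by parts gives
\[
\int\lambda|\dot\xi|^2=\int\lambda\,h\cdot\dot\xi+O(1/\delta)=-\int\lambda\,\tau\cdot\xi+O(1/\delta)\le\delta M\int\lambda|B|+O(1/\delta).
\]
By the Cauchy--Schwarz inequality, $\big(\int\lambda\,b\cdot(\xi\times\dot\xi)\big)^2\le\delta^2\int\lambda|\dot\xi|^2$. In the limit,
\[
\Big(\int\lambda\,\eta/\gamma\Big)^2\le\Theta\int\lambda|B| .
\]
Letting $\lambda$ concentrate at a point shows that $\eta^2\le\Theta\gamma^2|B|$ on $[0,T]$. Hence $\Theta\ge\Theta_T$.
\end{proof}

\subsection{Steady state}

Let $E_\infty(M)$ be the infimum of $\limsup_{t\to\infty}\theta(t)$ over all admissible motions. The control may use complete knowledge of $J$ and of the future disturbance, and the initial state is free.

\begin{theorem}\label{steady}
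Let Assumptions \ref{A1}--\ref{A4} hold, and let $B$, $\omega_r$ and $d(\cdot,I)$ be quasi-periodic with a common Diophantine frequency vector. For all sufficiently large $M$:
\begin{enumerate}
\item[(i)] if $f\equiv0$, then $E_\infty(M)=0$;
\item[(ii)] if $f\not\equiv0$ and (\ref{eta}) has a solution bounded on $[0,\infty)$, then $E_\infty(M)\asymp M^{-1/3}$;
\item[(iii)] if (\ref{eta}) has no such solution, then $E_\infty(M)\asymp M^{-1/5}$.
\end{enumerate}
Case (iii) occurs exactly when $\langle\kappa\rangle=0$ and $\langle\psi f\rangle\ne0$, where $\psi(t)=\exp(-\int_0^t\kappa)$.
\end{theorem}

\begin{proof}
Equation (\ref{eta}) reads $\frac d{dt}(\psi\eta)=\psi f$. If $\langle\kappa\rangle<0$, all its solutions are bounded. If $\langle\kappa\rangle>0$, the solution $-\psi(t)^{-1}\int_t^\infty\psi f$ is bounded. If $\langle\kappa\rangle=0$, then $\psi$ is quasi-periodic and bounded away from zero, and a bounded solution exists if and only if $\langle\psi f\rangle=0$. This proves the last statement.

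In case (i), the bounded torque $\tau=-g(t,I)$ is orthogonal to $b$ and maintains $R\equiv I$.

\emph{Lower bounds.} It suffices to consider an admissible motion with $|\xi|\le\delta$ on a half-line, where $\delta$ is smaller than a fixed constant.

In case (ii), recurrence gives $T,f_0>0$ and arbitrarily late intervals of length $T$ on which $|f|\ge f_0$. Let $\lambda$ be a translate of a fixed nonnegative bump function of integral one, supported in such an interval inside the half-line. Test the first function in (\ref{negl}) against $\lambda$ and the second against $\dot\lambda+\kappa\lambda$. This gives
\[
f_0\le\Big|\int\lambda f\Big|\le\Big|\int(\dot\lambda+\kappa\lambda)\,p\Big|+C\delta(1+S)\le C(\delta+S).
\]
Hence $S\ge c$, that is, $\delta\ge cM^{-1/3}$.

In case (iii), (\ref{ptilde}) gives $\frac d{dt}(\psi\tilde p)=\psi f+O(\delta(1+S))$. The function $\psi\tilde p$ is bounded by Lemma \ref{necessary}. Averaging over the half-line, we obtain
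\[
0<|\langle\psi f\rangle|\le C\delta(1+S).
\]
Hence $\delta S=\delta^{5/2}M^{1/2}\ge c$, that is, $\delta\ge cM^{-1/5}$.

\emph{Upper bounds.} If $\langle\kappa\rangle\le0$, then (\ref{neutral}) holds and Theorem \ref{feedback} applies. There remains case (ii) with $\langle\kappa\rangle>0$. For each positive integer $j$, take the motion of Lemma \ref{exact} with $\phi(j)=p(j)=0$. Integrating (\ref{Pexact}) backwards gives $|p|\le H$ on $[0,j]$, with $H$ independent of $j$ and of small $a$. The initial values $(\phi(0)\bmod2\pi,\,p(0))$ have an accumulation point. By continuous dependence, the motion starting there has $|p|\le H$ for all time. By (\ref{tauexact}), it is admissible for $a=CM^{-1/3}$ with $C$ large enough.
\end{proof}

\begin{remark}
The improvement with $M$ is a nonlinear effect. In the linearized model the term $Q(\xi\times\dot\xi)$ is absent, and the argument for case (ii) gives $f_0\le C\delta$. Linear analysis thus predicts an error floor independent of $M$.

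Fast motion is also unavoidable. After the first estimate of Lemma \ref{necessary}, the number $S$ served only as a bound for $\delta|\dot\xi|$. If $|\omega|\le\omega_{max}$, we may take $S=\delta(1+\omega_{max})$ instead. For any $M$, the error is then at least $c(1+\omega_{max})^{-1}$ in case (ii), and at least $c(1+\omega_{max})^{-1/2}$ in case (iii).
\end{remark}

\begin{remark}
Assumption \ref{A3} cannot be dropped from Theorem \ref{steady}. If $\beta\equiv0$, then $\dot p=f+O(\delta)$ while $p$ is bounded, so $\delta\ge c|\langle f\rangle|$ for all $M$. On the other hand, separate limits on the three coils do not change the exponents, because a cube lies between two balls.
\end{remark}

\section{Examples}\label{examples}

The tilted dipole model of \cite{celani} has two frequencies, the orbital rate $n$ and the Earth's rotation rate. It meets the frequency hypothesis of Theorem \ref{steady} when their ratio is rational or Diophantine, hence for almost every orbit radius. To keep the computations explicit, the two orbital examples below use an untilted dipole and a circular orbit of inclination $i$. We write $s$ for the argument of latitude and $\hat r$ for the unit position vector. Assumption \ref{A3} then holds whenever $\sin i\neq0$.

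\subsection{Inertial pointing}

Take the satellite of \cite{celani}, with $J=\mathrm{diag}(27,17,25)$ kg\,m$^2$ and $i=87^\circ$, and add the gravity-gradient torque $d=3n^2\,\hat r\times RJR^T\hat r$. The field is a constant multiple of $(0,0,1)^T-3\hat r_3\hat r$. Since $\kappa=\dot\gamma/(2\gamma)$,
\[
\psi f=\text{const}\cdot\frac{\hat r_1\hat r_2}{\sqrt{B\cdot QB}}
\]
with a nonzero constant, and $Q$ is proportional to $\mathrm{diag}(202.5,\,297.5,\,237.5)$.

If the right ascension of the ascending node is $0$, then $\hat r_1\hat r_2=\cos i\,\sin s\cos s$ is odd in $s$, while the denominator is even. The best steady-state error has order $M^{-1/3}$.

If the node is at $45^\circ$, then $\hat r_1\hat r_2=\frac12(\cos^2s-\cos^2i\,\sin^2s)$. The denominator varies by a factor of at most $2\sqrt{297.5/202.5}<3$, and $3\cos^2i<1$. So $\langle\psi f\rangle\ne0$, and the best error has order $M^{-1/5}$. The orientation of the orbit alone changes the exponent.

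\subsection{Earth pointing}

Let $\mathcal F_r$ be the orbital frame with its second axis normal to the orbit, and let $J$ be diagonal. Up to signs, $B$ is proportional to $(\sin i\cos s,\ \cos i,\ 2\sin i\sin s)^T$, and
\[
\kappa=\frac{\dot\gamma}{2\gamma}\pm n(Q_{11}-Q_{33})\frac{b_1b_3}{\gamma}.
\]
The last term is periodic and odd in $s$. Hence (\ref{neutral}) holds uniformly over the diagonal matrices allowed by Assumption \ref{A1}. On every non-equatorial orbit, Theorem \ref{feedback} gives inertia-robust Earth pointing from all initial states, with an error that tends to zero as $M\to\infty$.

At the target the gravity-gradient torque vanishes. Suppose that the remaining disturbance is a constant nonzero pitch torque, and that the orbit is neither polar nor equatorial. Then $f$ has constant sign, and the order $M^{-1/5}$ attained by the feedback cannot be improved.

\subsection{A sizing formula}

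Consider inertial pointing with $J=jI$ and constant $|B|$. Then $\kappa=0$ and $\gamma=1/(2j)$. Let $\mathcal H>0$ be the difference between the maximum and the minimum of $\int_0^tf$ on $[0,T]$. By Theorem \ref{window}, the best error angle on the window is asymptotic to
\[
\left(\frac{\mathcal H^2}{j\,M|B|}\right)^{1/3}.
\]
For $j=0.03$ kg\,m$^2$, $M|B|=10^{-5}$ N\,m and $\mathcal H=10^{-5}$ N\,m\,s, this leading term is about $4^\circ$.

\section{Conclusions}

Under the stated assumptions, sufficiently strong magnetorquers can point a rigid, non-flat spacecraft as accurately as desired. Unless the unbalanced torque along the field vanishes, a steady-state error $\theta$ requires a dipole of order $\theta^{-3}$ or $\theta^{-5}$, according to whether the momentum equation (\ref{eta}) has a bounded solution or not. For targets satisfying (\ref{neutral}), which include all inertial targets, ignorance of the inertia matrix does not change these exponents.

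The results are asymptotic, and the feedback has high gain and assumes exact measurements. The constants in the steady-state laws remain to be found, as does the effect of sensor noise and of limited coil bandwidth.

\appendix

\section{Detumbling and calibration}

Here $d$ is any measurable disturbance with $|d|\le D$, and $M$ is large. Constants depend only on the bounds in the hypotheses of Theorem \ref{feedback}.

\begin{lemma}\label{detumble}
Let $\varpi=R\omega$ and $\varpi_\perp=\varpi-(b\cdot\varpi)b$, and apply $\tau=-\bar\tau\,\varpi_\perp/\max(|\varpi_\perp|,\bar\tau)$. Under Assumption \ref{A3} there is a constant $\omega_*$ such that every motion reaches the set $|\omega|\le\omega_*$ in finite time.
\end{lemma}

\begin{proof}
The law does not depend on the choice of $\mathcal F_r$, so we may take that frame inertial. With $\mathbb J=RJR^T$ we then have $h=\mathbb J\varpi$ and $\dot h=\tau+d$. Consider a window of length $T_1$, as in (\ref{PE}). Let $h_0$ be the value of $h$ at its start, and let $Z$ be the integral of $|\varpi_\perp|$ over it. Then $|h-h_0|\le Z+DT_1$, and
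\[
\frac d{dt}(\mathbb Jb)=\varpi\times\mathbb Jb-\mathbb J(\varpi\times b)+\mathbb J\dot b=b\times h+O(1+|\varpi_\perp|).
\]
Take the scalar product with $b\times h_0$ and integrate by parts. By (\ref{PE}), $c_1|h_0|^2\le C|h_0|(1+Z)$. Hence $|\omega|\le C_3(1+Z)$ throughout the window.

Let $L=DC_3T_1+1$ and suppose $\bar\tau\ge L$. The energy $\mathcal E=\frac12\omega\cdot J\omega$ satisfies
\[
\dot{\mathcal E}\le-\min\big(|\varpi_\perp|^2,\bar\tau|\varpi_\perp|\big)+D|\omega|\le-L|\varpi_\perp|+L^2+D|\omega| .
\]
Its increment over the window is thus at most $C-Z$. If $|\omega|>\omega_*$ at the start, then $Z\ge\omega_*/C_3-1$. For $\omega_*$ large enough, $\mathcal E$ then drops by at least $1$. This cannot happen on every consecutive window.
\end{proof}

\begin{lemma}\label{calibrate}
Starting from $|\omega|\le\omega_*$, there is a maneuver of duration at most one which does not use $J$ or $d$, ends with $|\omega|\le C$, and yields a symmetric matrix $\hat J$ with $|\hat J-J|\le C/M$.
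\end{lemma}

\begin{proof}
Let $y=R^Tb$, so that $\dot y=y\times\omega+R^T\beta$. A \emph{pulse} of strength $L$ along a unit vector $v\perp y(t)$ is the constant dipole $M\,y(t)\times v$, held for the time $L/(M|B(t)|)$. For fixed $L$ the rate $\omega$ stays bounded during the pulse, so the body torque is $M|B(t)|v+O(1)$. Therefore $y$ changes by $O(1/M)$, and $\omega$ changes by
\begin{equation}\label{pulse}
LJ^{-1}v+O(1/M).
\end{equation}

Apply a pulse of strength one along some $v_1$, and a second one along the unit vector $v_2$ in the direction of $y\times v_1$. Then apply a pulse of large fixed strength $L$, and let $y_0$ be the value of $y$ at its end. The vectors $v_1,v_2,y_0$ are orthonormal up to $O(1/M)$. If $L$ and then $M$ are large enough, (\ref{pulse}) gives $|\dot y|\ge L/(2J_{max})$ at that moment.

Next set $m=0$ for a time $\epsilon/L$. During this time $|\ddot y|\le CL^2$, with $C$ independent of $L$. Since $\dot y\perp y$, the new value $y_1$ satisfies
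\[
|y_0\times y_1|\ge\frac{\epsilon}{2J_{max}}-C\epsilon^2\ge c
\]
for a small fixed $\epsilon$. Apply a last pulse of strength one along the normalized projection $v_3$ of $y_0$ onto the plane orthogonal to $y_1$. As $v_3\cdot y_0=|y_0\times y_1|$, the matrix $V=[v_1\ v_2\ v_3]$ has a bounded inverse.

Let the columns of $W$ be the measured increments of $\omega$ in the three pulses of strength one. By (\ref{pulse}), $WV^{-1}=J^{-1}+O(1/M)$. Take for $\hat J$ the symmetric part of $VW^{-1}$.
\end{proof}

\end{document}
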